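# Wasserstein Two-Sided Chance Constraints with Formulations of Near-Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided chance constraint imposed over a Wasserstein ball around a Gaussian distribution is convex, and it is currently solved by replacing a planar set with an inscribed polygon. We ask how few constraints can deliver a given accuracy $\gamma$. Polygons need $\Theta(\gamma^{-1/2})$ edges. We show that, with auxiliary variables, $O(\log(1/\gamma)\log\log(1/\gamma))$ linear inequalities suffice and $\Omega(\log(1/\gamma))$ are necessary. With three-dimensional second-order cones, the square root of this upper bound suffices, which is asymptotically smaller than every linear formulation. The approximations are conservative on the whole unbounded feasible region, and all constants are independent of the risk level and the Wasserstein radius. The results also cover the classical Gaussian two-sided chance constraint.

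## I. Introduction

A chance constraint asks an uncertain system to be safe with a prescribed probability. When safety means that a random quantity, such as the flow on a transmission line, stays between two limits, the constraint reads
$$\mathbb P\big[\ell\le x^\top\tilde\xi\le u\big]\ge 1-\epsilon,$$
where $(x,\ell,u)$ are decisions and $\epsilon\in(0,1/2)$. Lubin, Bienstock and Vielma [1] proved that it is convex for $\mathbb P=\mathcal N(\mu,\Sigma)$. Shen and Jiang [2] imposed it for all distributions within type-1 Wasserstein distance $\delta>0$ of $\mathbb P$, where $\Sigma\succ0$ and the transport norm is $\|\Sigma^{-1/2}\cdot\|_2$. We denote the resulting feasible region by $\mathcal Z(\delta)$.

This region is governed by a planar set. Let $Q$ be the standard Gaussian tail function, and put
$$g(a,b):=\int_0^\infty\big[\epsilon-Q(a-t)-Q(b-t)\big]^+dt,\qquad \mathcal Y_\delta:=\{(a,b):g(a,b)\ge\delta\}.$$
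By [2, Lemma 1 and Theorem 1], $\mathcal Y_\delta$ is closed and convex, and for $x\ne0$,
$$(x,\ell,u)\in\mathcal Z(\delta)\iff \frac{(u-x^\top\mu,\;x^\top\mu-\ell)}{\|\Sigma^{1/2}x\|_2}\in\mathcal Y_\delta. \tag{1}$$
For $x=0$ the condition is $\ell\le0\le u$. The nominal constraint corresponds to $\mathcal Y_0:=\{(a,b):Q(a)+Q(b)\le\epsilon\}$.

To pass $\mathcal Z(\delta)$ to a conic solver, [2] inscribes a polygon in $\mathcal Y_\delta$. Apart from two tail terms, its guarantee is of first order in the distance between consecutive vertices. This raises the question that we study: *how many constraints are needed, if any formulation is allowed?*

A *linear lift of size $N$* describes a set as the projection of the solutions of linear equations and $N$ linear inequalities. A *conic lift* uses instead $N$ positive semidefinite constraints of order two, that is, $N$ three-dimensional second-order cones. Let $q_0:=Q^{-1}(\epsilon/2)>2/3$ and $\mathbf 1:=(1,1)$. We call $\hat{\mathcal Y}$ a *$\gamma$-approximation* if
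$$\mathcal Y_\delta+(\gamma/q_0)\mathbf 1\subseteq\hat{\mathcal Y}\subseteq\mathcal Y_\delta .$$
The unit $1/q_0$ is the length over which $Q$ changes by a constant factor near $q_0$.

The approximations of these constraints that we know of are piecewise linear. Examples are the outer polygons in [1] and the approximation of the Gaussian distribution function in [4]. More recently, [5] attains accuracy $\gamma$ for that function with $O(\sqrt{\log(1/\gamma)/\gamma})$ pieces. The convexity result of [2] is extended to elliptical references in [3].

Much smaller lifts are known for special curves. Ben-Tal and Nemirovski [6] use the symmetries of the circle to obtain linear lifts of size $O(\log(1/\gamma))$. Fawzi, Saunderson and Parrilo [7] use the functional equation of the logarithm to obtain conic lifts of size $O(\sqrt{\log(1/\gamma)})$ on a compact interval; see also [8]. Scheiderer [9] shows that every closed convex semialgebraic planar set has a conic lift. These results do not apply to the boundary of $\mathcal Y_\delta$. That curve is unbounded, is not semialgebraic, and has curvature tending to zero.

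With $\Lambda:=\log(1/\gamma)\log\log(1/\gamma)$, we establish the following.

1. A $\gamma$-approximation with a linear lift of size $O(\Lambda)$ exists, and size $\frac12\log_2(1/\gamma)-O(1)$ is necessary. Without auxiliary variables, the optimal size is $\Theta(\gamma^{-1/2})$.
2. A $\gamma$-approximation with a conic lift of size $O(\sqrt\Lambda)$ exists. Thus $N$ cones achieve error $\exp(-\Omega(N^2/\log N))$, whereas $N$ edges achieve only order $N^{-2}$.
3. These bounds hold with absolute constants for all $\epsilon\in(0,1/2)$ and $\delta\ge0$. For $\delta>0$ they yield conservative formulations of $\mathcal Z(\delta)$ with a guarantee in the radius, as in [2].

Section II shows that the boundary of $\mathcal Y_\delta$ consists of uniformly analytic arcs. Section III constructs one lift that serves many arcs at once. Section IV joins the arcs and proves the size bounds.

*Notation.* $\phi$ is the standard Gaussian density. The constant $C$, and those implied by $O$, $\Omega$ and $\Theta$, are absolute. The *tangent extension* $\bar f$ of a convex function $f$ on an interval continues $f$ by its tangents at the two endpoints.

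## II. Geometry of $\mathcal Y_\delta$

Throughout this section, $\delta>0$.

### A. Slope and curvature

If $g(a,b)>0$, then there is a unique $T>0$ with $Q(a-T)+Q(b-T)=\epsilon$. Put $p:=a-T$ and $q:=b-T$. Both are positive because $\epsilon<1/2$. On this region $g$ is real analytic, with partial derivatives
$$g_a=T\phi(p)\,m(p,T),\qquad g_b=T\phi(q)\,m(q,T),\qquad m(y,T):=\int_0^1e^{-yTs-T^2s^2/2}\,ds .$$

The set $\mathcal Y_\delta\subseteq\mathbb R^2_+$ is symmetric and upward closed. Its boundary meets the diagonal at a single point $(b_0,b_0)$. For $b\ge b_0$, the boundary is the graph $a=F(b)$ of a decreasing, convex, analytic function.

We regard $p,q,T$ as functions of $b$ along this graph. Then $p\le q_0\le q$, with equalities at $b_0$. Define
$$\kappa:=\frac{q^2-p^2}{2},\qquad \rho:=e^{-\kappa},\qquad \theta:=-F'=\rho\,\frac{m(q,T)}{m(p,T)}. \tag{2}$$

**Lemma 1.** *For $b\ge b_0$,*
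$$T'=\frac{\rho-\theta}{1+\rho},\qquad p'=-\theta-T',\qquad q'=1-T'. \tag{3}$$
*In addition,*
$$0<\theta\le e^{-\kappa},\qquad \tfrac12\le q'\le1,\qquad \tfrac q2\le\kappa'\le2q, \tag{4}$$
$$F''\ge q\theta/4,\qquad 0<F(b)-F(\infty)\le4\theta/q. \tag{5}$$

*Proof.* First, differentiating $Q(p)+Q(q)=\epsilon$ gives $p'=-\rho q'$. Together with $p=F-T$ and $q=b-T$, this gives (3). Since $m$ decreases in its first argument, $0<\theta\le\rho\le1$. Hence $0\le T'\le1/2$, and (4) follows from $\kappa'=q'(q+\rho p)$.

Second, consider
$$G(a,b,t):=\frac\delta t+\int_0^1\big[Q(a-st)+Q(b-st)\big]ds .$$
If $g(a,b)=\delta$, then $G(a,b,t)\ge\epsilon$ for all $t>0$, with equality at $t=T$. So $G=\epsilon$ and $G_t=0$ along the curve $(F(b),b,T(b))$. Differentiating $G=\epsilon$ twice, and using $Q''(y)=y\phi(y)\ge0$ for $y\ge0$, we obtain
$$\frac{g_a}{T}F''\ge\int_0^1Q''(b-sT)(1-sT')^2ds\ge\frac q4\cdot\frac{g_b}{T}.$$
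Thus $F''\ge q\theta/4$, that is, $\theta\le-4\theta'/q$. Since $q$ increases, integrating from $b$ to $\infty$ proves the last claim. ∎

### B. Holomorphic extension

**Lemma 2.** *Let $y,T\ge0$ and $0<c\le1/4$. If $\alpha,\beta\in\mathbb C$ satisfy $|\alpha|\le c(1+y)$ and $|\beta|\le c/(1+y)$, then*
$$m(y+\alpha,T+\beta)=m(y,T)(1+O(c)).$$

*Proof.* Let $E(s):=yTs+T^2s^2/2$. The perturbation changes $E$ by
$$\alpha Ts+(y+\alpha)\beta s+T\beta s^2+\beta^2s^2/2,$$
whose modulus is at most $c(yTs+2Ts+3)\le c(E+5)$. So the integrand $e^{-E}$ changes by $O(c)e^{-E/2}$. Finally, $E(s)/2\ge E(s/2)$ implies $\int_0^1e^{-E/2}ds\le2m(y,T)$. ∎

In the next two propositions, $p,q,T,\kappa,\rho,\theta$ denote the values at a fixed point $b\ge b_0$.

**Proposition 1.** *Let $c>0$ be smaller than a suitable absolute constant, and put*
$$R:=c(1+\kappa)/q,\qquad \chi(w):=qw+w^2/2 .$$
*Then $R\le3cq$, and $F(b+w)$ extends holomorphically to $|w|<R$. The extension is real for real $w$ and satisfies*
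$$F'(b+w)=-\theta e^{-\chi(w)}(1+O(c)). \tag{6}$$

*Proof.* First, $\kappa\le q^2/2$ and $q>2/3$ give $R\le3cq$. Hence $|\chi(w)|\le2c(1+\kappa)$ for $|w|\le R$.

Second, view (3) as a differential equation for the increments $\alpha(w)$ of $p$ and $\beta(w)$ of $T$, both starting at zero. Its right-hand side involves the values $\tilde\rho,\tilde\theta$ of the expressions in (2) at $(p+\alpha,\;q+w-\beta,\;T+\beta)$. Consider the polydisc
$$|w|\le R,\qquad |\alpha|,|\beta|\le30c/q .$$
Expanding the squares in $\kappa$, and applying Lemma 2 with $75c$ in place of $c$, we find there that
$$\tilde\rho=\rho e^{-\chi(w)}(1+O(c)),\qquad\tilde\theta=\theta e^{-\chi(w)}(1+O(c)).$$
For small $c$, both have modulus at most $4e^{-\kappa/2}$. Moreover, $|1+\tilde\rho|\ge1/2$. This follows from the preceding bound if $\kappa\ge5$, and from $\tilde\rho=\rho(1+O(c))$ if $\kappa<5$. Therefore both components of the right-hand side are holomorphic and bounded by $20e^{-\kappa/2}$.

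Third, $20e^{-\kappa/2}R<30c/q$. So the Picard iteration stays in the polydisc and yields a holomorphic solution on $|w|<R$. By uniqueness, it is real for real $w$ and follows the boundary curve when $b+w\ge b_0$. The extension $p+T+\alpha+\beta$ of $F$ has derivative $-\tilde\theta$. ∎

### C. Model arcs

**Definition 1.** A *model arc* is a function $f$ that is holomorphic near the disc $|z|\le5$, is real on the real axis, and satisfies
$$f(0)=f'(0)=0,\qquad |f''(z)-2|\le1/100\quad\text{for }|z|\le5 .$$

Short pieces of $F$ are affine images of model arcs. Far out in the tail, much longer pieces become so after taking a root.

**Proposition 2.** *There are absolute constants $c_1,c_2\in(0,1/100)$ and $\kappa_1\ge1$ with the following property. Consider either*

- *the short arc at $b$, where $r:=c_1/q$ and $P:=1$; or*
- *if $\kappa\ge\kappa_1$, the long arc at $b$, where $r:=c_2\kappa/q$ and $P\le\kappa$ is a suitable power of two.*

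*Then, for $|s|\le3$,*
$$F(b+rs)=\Gamma(h(s)),\qquad h=\pi+\nu f,\qquad\Gamma(y)=\mathrm{const}+(\theta/q)\,y^P, \tag{7}$$
*where $f$ is a model arc, $\pi$ is affine, and $0<\nu\le1$. In addition, $h'<0$ on $[-3,3]$, and $\Gamma$ is convex on $h([-3,3])$ with $0<\Gamma'\le1/q_0$. On a short arc, $F''\le Cq\theta$.*

*Proof.* For short arcs, fix $c$ in Proposition 1. By (6) and Cauchy's estimates,
$$|F''(b+w)|\le Cq\theta,\qquad |F'''(b+w)|\le Cq^2\theta\qquad\text{for }|w|\le c/(2q).$$
In view of (5), a small $c_1$ ensures $|F''(b+rz)/F''(b)-1|\le1/200$ for $|z|\le5$. Take $h(s):=(q/\theta)(F(b+rs)-F(b))$ and $\nu:=h''(0)/2=O(c_1^2)$. The remaining claims follow from (4) and (6).

For long arcs, let $|w|\le R/8$ and integrate (6) along the segment from $w$ to $R/2$. This segment has length at least $3R/8$, and the sine of its angle with the real axis is at most $1/4$. On it, $\chi'=q(1+O(c))$, so $\operatorname{Re}\chi$ increases at rate at least $q/2$. Writing $-F'=(\theta/q)\chi'e^{-\chi}+O(c\theta)|e^{-\chi}|$, we get
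$$F(b+w)-F(b+R/2)=\frac\theta q\,e^{-\chi(w)}\Big(1+O(c)+O\big(e^{-3qR/16}\big)\Big).$$
Recall that $qR=c(1+\kappa)$. For small $c$ and then large $\kappa_1$, the last factor equals $e^{\omega(w)}$, where $\omega$ is holomorphic, real on the real axis, and bounded by $1$.

Let $P$ be the power of two in $(qR/16,qR/8]$, and define
$$H(v):=\exp\Big(\frac{\omega(Pv/q)-\chi(Pv/q)}{P}\Big),\qquad |v|\le1 .$$
Then $F(b+Pv/q)=F(b+R/2)+(\theta/q)H(v)^P$. Since $P/q^2\le c$, we have $H(v)=e^{-v}+O(c+1/P)$.

Fix $c$ sufficiently small and then $\kappa_1$ sufficiently large. Cauchy's estimates give $|H''-1|\le1/200$ for $|v|\le10^{-3}$. At the real points of this disc, they also give $H'<0$ and $1/2<H<2$.

With $c_2:=c/80000$ we have $5qr/P\le10^{-3}$. Hence $h(s):=H(qrs/P)$ has the required form, with $\nu=(qr/P)^2/2$. Finally, $P2^P\le e^\kappa$, so $\Gamma'\le(\theta/q)P2^P\le1/q_0$. ∎

## III. Lifts of Model Arcs

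### A. From slack functions to lifts

The *slack* of a differentiable function $f$ is
$$S_f(s,t):=f(s)-f(t)-f'(t)(s-t).$$
Lifts correspond to factorizations of slacks [10], [11]. We need an approximate version of this correspondence.

**Definition 2.** A *dictionary* of size $N$ consists of functions $A_1,\dots,A_N$ on $[-1,1]$. It is *linear* if their values lie in $\mathbb R_+$, and *conic* if their values are positive semidefinite $2\times2$ matrices. It *generates* the functions $\sum_i\langle A_i(\cdot),B_i\rangle$, where the $B_i$ are constant elements of the same cone.

The proof of the next lemma borrows the maximum-volume subsystem of Rothvoß [12].

**Lemma 3.** *Let $f_1,\dots,f_M$ be model arcs. Suppose that, for each $j$ and each $t\in[-1,1]$, a dictionary of size $N$ generates a function within $\tau$ of $S_{f_j}(\cdot,t)$ on $[-1,1]$. Then there is a set $\mathcal A$, with a lift of the same kind and of size $O(M+N)$, such that*
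$$\{(s,f_1(s),\dots,f_M(s)):|s|\le1\}\subseteq\mathcal A\subseteq\{(\sigma,\zeta):|\sigma|\le1,\ \zeta_j\ge f_j(\sigma)-\tau'\ \ \forall j\}, \tag{8}$$
*where $\tau':=(M+3N+4)\tau$.*

*Proof.* Let $t$ range over a finite grid of $[-1,1]$ with mesh at most $\sqrt\tau$. Let $B_i^{j,t}$ be the coefficients of the generated functions. Introduce variables $X_i$ in the cone, and consider the affine functions
$$\Psi_{j,t}(\sigma,\zeta,X):=\zeta_j-f_j(t)-f_j'(t)(\sigma-t)-\sum_i\langle X_i,B_i^{j,t}\rangle .$$
They span a space of dimension $d\le M+3N+2$. Choose among them a basis of largest absolute determinant. By Cramer's rule, each $\Psi_{j,t}$ is a combination of this basis with coefficients in $[-1,1]$.

Define $\mathcal A$ by $|\sigma|\le1$, the cone constraints on $X$, and $|\Psi|\le\tau$ for the $d$ basis functions. Taking $X_i=A_i(s)$ gives the first inclusion. For the second, every feasible point satisfies $\Psi_{j,t}\ge-d\tau$. Choosing the grid point $t$ nearest to $\sigma$ gives
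$$\zeta_j\ge f_j(\sigma)-S_{f_j}(\sigma,t)-d\tau\ge f_j(\sigma)-(d+2)\tau. \qquad∎$$

### B. A linear dictionary

We decompose the slack over dyadic scales. Periodic windows take the place of the reflections in [6], so no symmetry of $f$ is needed. At scale $2^{-k}$, Taylor degree $L/k$ gives $L$ bits of accuracy, as in the bit-burst method [13].

**Proposition 3.** *For each integer $L\ge4$, there is a linear dictionary of size $O(L\log L)$ with the following property. For every model arc $f$ and every $t\in[-1,1]$, it generates a function within $2^{-L}$ of $S_f(\cdot,t)$.*

*Proof.* Fix $f$ and $t$. On $[-4,4]$ we have
$$0.995(s-t)^2\le S_f(s,t)\le1.005(s-t)^2 .$$
For $k\ge0$, let $\lambda_k:=2^{-k}$ and
$$W_k:=\lambda_k\big(\lfloor t/\lambda_k\rfloor+[-2,3)\big).$$
This window contains all points within $2\lambda_k$ of $t$, and no point farther than $3\lambda_k$ from $t$. Let $s_k$ be the point of $W_k$ congruent to $s$ modulo $10\lambda_k$, if there is one. Define
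$$G_k(s):=\begin{cases}S_f(s_k,t)&\text{if }s_k\text{ exists},\\3\lambda_k^2&\text{otherwise.}\end{cases}$$
Then $G_0=S_f(\cdot,t)$ on $[-1,1]$, and $0\le G_L\le10\cdot4^{-L}$.

First, consider the difference $D_k:=G_k-G_{k+1}$, which has period $10\lambda_k$. There are four cases.

1. Both $s_k$ and $s_{k+1}$ exist. They are congruent modulo $5\lambda_k$ and at most $4.5\lambda_k$ apart. So they coincide, and $D_k=0$.
2. Only $s_k$ exists. Then $s_k\notin W_{k+1}$, so $|s_k-t|>\lambda_k$ and $D_k\ge(0.995-0.75)\lambda_k^2$.
3. Only $s_{k+1}$ exists. Then $D_k\ge(3-1.005\cdot2.25)\lambda_k^2$.
4. Neither exists. Then $D_k=2.25\lambda_k^2$.

Second, put $\tau_k:=\lambda_k/100$. Divide the line into cells $[i\tau_k,(i+1)\tau_k)$, and group them into classes by $i$ modulo $1000$. The endpoints of $W_k$ and $W_{k+1}$ are multiples of $\tau_k$, so a single case applies throughout each class.

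Let $y\in[0,1)$ be the fractional part of $s/\tau_k$. On a class in cases 2 and 3, $D_k$ is a constant plus or minus $S_f(s^\circ+\tau_ky,t)$, where $s^\circ$ is fixed and $|s^\circ-t|\le3\lambda_k$. Consequently, in cases 2–4 we have $D_k=\sum_{i\ge0}e_iy^i$ with
$$e_0\ge0.24\lambda_k^2,\qquad|e_1|\le2.01\cdot3\lambda_k\tau_k,\qquad|e_i|\le2\tau_k^i\quad(i\ge2).$$
The last bound is Cauchy's estimate for $f''$ on the unit disc around $s^\circ$. In particular, $\sum_{i\ge1}|e_i|<e_0$. So every truncation of the series is a nonnegative combination of $1$ and the functions $1\pm y^i$.

Third, truncate at degree $d_k:=\lceil L/(k+1)\rceil$. The error is at most $3\tau_k^{d_k+1}\le3\tau_k2^{-L}$. For each $k<L$ and each class, put into the dictionary the indicator of the class multiplied by $1$ and by $1\pm y^i$, for $1\le i\le d_k$. These functions do not depend on $f$ or $t$, and their number is
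$$\sum_{k<L}1000(2d_k+1)=O(L\log L).$$
Since $G_0=\sum_{k<L}D_k+G_L$, the total error is at most $0.06\cdot2^{-L}+10\cdot4^{-L}\le2^{-L}$. ∎

### C. A conic dictionary

Paterson and Stockmeyer [14] evaluate a polynomial of degree $L$ with $O(\sqrt L)$ nonscalar multiplications. Their scheme does not preserve convexity. We show that the curvature of a model arc can pay for all of its nonconvex steps.

**Proposition 4.** *Let $f_1,\dots,f_M$ be model arcs, and let $L\ge4$ be an integer. There is a conic dictionary of size $O(\sqrt{ML})$ that generates, for each $j$ and each $t\in[-1,1]$, a function within $2^{-L}$ of $S_{f_j}(\cdot,t)$.*

*Proof.* Write one of the arcs as $f(s)=s^2+\sum_{i\ge2}e_is^i$. Cauchy's estimates give $i(i-1)|e_i|\le5^{2-i}/100$, and hence $\sum_ii^2|e_i|\le1/40$. Discarding the terms with $i>L$ changes the slack by at most $2^{-L}$. We generate the slack of the truncated polynomial exactly.

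Put $D:=\lceil\sqrt{ML}\rceil$, $K:=\lfloor L/D\rfloor$, $w(s):=s^D$, and $V(y):=(1,y)^\top(1,y)$. Note that $V(y)$ generates $(y-y_0)^2$ for every constant $y_0$. Start with the following matrices, shared by all arcs:
$$(1\pm s^i)V(s)\quad(0\le i\le2D),\qquad(1\pm w^i)V(w)\quad(0\le i\le2K).$$
The first family generates $(s-t)^2\big(\|H\|_1+H(s)\big)$ for every polynomial $H$ of degree at most $2D$. Here $\|H\|_1$ is the sum of the absolute values of the coefficients. The second family does the same in the variable $w$, up to degree $2K$.

Fix $t$. Say that a function $U$ has *cost at most $\beta$* if $S_U(\cdot,t)+\beta(s-t)^2$ is generated. Cost bounds add under nonnegative combinations.

First, consider monomials. The slack of $s^i$ is
$$(s-t)^2\sum_{k=0}^{i-2}(i-1-k)\,t^{i-2-k}s^k ,$$
so $\pm s^i$ has cost at most $\binom i2$ for $i\le2D$. Similarly, $D^2(s-t)^2-(w(s)-w(t))^2$ is generated. For $1\le k\le2K$, the chain rule gives
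$$S_{w^k}(s,t)=S_{z^k}\big(w(s),w(t)\big)+k\,w(t)^{k-1}S_w(s,t).$$
Using the second family for the first term, we see that $\pm w^k$ has cost at most $\binom k2D^2+k\binom D2=\binom{kD}2$. Thus each of these monomials, with either sign, costs at most half the square of its degree in $s$.

Second, split the perturbation as
$$\sum_{i=2}^Le_is^i=H_0(s)+\sum_{k=1}^K\beta_kH_k(s)w^k ,$$
where $\deg H_k<D$. For $k\ge1$ we normalize so that $\|H_k\|_1\le1$ and $\beta_k$ is the sum of $|e_i|$ over $kD\le i<(k+1)D$, $i\le L$.

Put $U_k:=H_k+w^k$, and add $V(U_k(s))$ to the dictionary. We have
$$2H_kw^k=U_k^2-H_k^2-w^{2k},\qquad S_{U_k^2}(s,t)=\big(U_k(s)-U_k(t)\big)^2+2U_k(t)S_{U_k}(s,t).$$
The new matrix generates the square on the right. Also, $|U_k(t)|\le2$, and $\pm U_k$ costs at most $(kD)^2$. So $U_k^2$ costs at most $4(kD)^2$. The functions $-H_k^2$ and $-w^{2k}$ each cost at most $2(kD)^2$. Hence $H_kw^k$ costs at most $4(kD)^2$.

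The whole perturbation therefore costs at most $4\sum_ii^2|e_i|<1$. Since the slack of $s^2$ is $(s-t)^2$, the slack of the truncated polynomial is generated. Each arc adds $K$ matrices, so the total size is $O(D+MK)=O(\sqrt{ML})$. ∎

## IV. Compact Approximation of $\mathcal Z$

### A. Joining the arcs

For $j\in J$, consider short or long arcs at points $b_j\ge b_0$, with data $r_j,P_j,\pi_j,\nu_j,f_j,h_j,\Gamma_j$ from Proposition 2. Put $s_j(b):=(b-b_j)/r_j$. Let $\bar f_j$ and $\bar h_j$ be the tangent extensions from $[-3,3]$, and let $\bar\Gamma_j$ be the one from $h_j([-3,3])$.

**Lemma 4.** *Suppose that the intervals $[b_j-3r_j,b_j+3r_j]$ are pairwise disjoint, and that $\mathcal A$ satisfies (8) for the arcs $f_j$. For $b\ge b_0$, consider the system*
$$(\sigma,\zeta)\in\mathcal A,\qquad z_j\ge\zeta_j+1.1\,|s_j(b)-\sigma|,\qquad a\ge\bar\Gamma_j\big(\pi_j(s_j(b))+\nu_jz_j\big)\quad(j\in J). \tag{9}$$

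1. *It has a solution $(\sigma,\zeta,z)$ whenever $a\ge F(b)$.*
2. *It implies $a\ge F(b)-\tau'/q_0$ whenever $|s_j(b)|\le1/2$ for some $j$.*
3. *Besides $\mathcal A$, it needs $O(1)$ linear inequalities per short arc and $O(1+\log P_j)$ cones per long arc.*

*Proof.* First, write $s_j=s_j(b)$. At most one index has $|s_j|<3$. Let $\sigma$ be the point of $[-1,1]$ nearest to that $s_j$, or let $\sigma:=0$ if there is no such index. Set $\zeta_j:=f_j(\sigma)$ and $z_j:=\bar f_j(s_j)$ for all $j$.

For the exceptional index, the inequality for $z_j$ follows from convexity and $|f_j'(\pm1)|\ge1.99$. For every other index, it follows from
$$\bar f_j(s_j)\ge2.98|s_j|\ge1.005+1.1(|s_j|+1).$$
Since $h_j$ is monotone, $\bar\Gamma_j\circ\bar h_j\circ s_j$ is the tangent extension of $F$ from $[b_j-3r_j,b_j+3r_j]$. By convexity, it is at most $F$ on $[b_0,\infty)$. So the inequalities for $a$ hold.

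Second, if $|s_j|\le1/2$, then $|f_j'(s_j)|\le1.1$. By (8) and convexity, $z_j\ge f_j(s_j)-\tau'$. The claim follows from (7), because $\nu_j\le1$ and the slopes of $\bar\Gamma_j$ lie in $(0,1/q_0]$.

Third, $\bar\Gamma_j$ is affine for a short arc. For a long arc, write $h_j([-3,3])=[y_-,y_+]$. Then $a\ge\bar\Gamma_j(y)$ holds exactly when some $y'\in[y_-,y_+]$ satisfies
$$a\ge\Gamma_j(y')+\Gamma_j'(y_\pm)(y-y')$$
for both signs. The epigraph of the power in $\Gamma_j$ is described by $\log_2P_j$ successive squarings. ∎

### B. Size bounds for $\mathcal Y_\delta$

**Theorem 1.** *Let $\epsilon\in(0,1/2)$, $\delta\ge0$ and $0<\gamma\le1/16$, and put $\Lambda:=\log(1/\gamma)\log\log(1/\gamma)$. The following hold for $\gamma$-approximations of $\mathcal Y_\delta$, with absolute constants.*

1. *Some $\gamma$-approximation has a linear lift of size $O(\Lambda)$. Every linear lift of a $\gamma$-approximation has size at least $\frac12\log_2(1/\gamma)-C$.*
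2. *Some $\gamma$-approximation has a conic lift of size $O(\sqrt\Lambda)$.*
3. *The least number of edges of a polyhedral $\gamma$-approximation is $\Theta(\gamma^{-1/2})$.*

*Proof.* Assume $\delta>0$ until the last step. Let $L:=\lceil2\log_2(1/\gamma)\rceil+L_0$, where $L_0$ is a large absolute integer.

*Covering the curve.* Starting at $b_0$, set $b_{j+1}:=b_j+r_j/2$, where $r_j$ is the radius of the arc chosen at $b_j$. Stop at the first index $M$ with $\kappa(b_M)\ge L$. By (4), a short arc increases $\kappa$ by at least $c_1/4$, and a long arc multiplies it by at least $1+c_2/4$.

For the linear lift, use only short arcs, so that $M=O(L)$. For the conic lift, use short arcs until $\kappa\ge\kappa_1$, and long arcs afterwards. Then $M=O(\log L)$ and $P_j\le L$.

By (4) and $\kappa\le q^2/2$, both radius functions $c_1/q$ and $c_2\kappa/q$ are $\frac1{10}$-Lipschitz in $b$. Suppose that two arcs $i<j$ of the same type satisfy $b_j-b_i\le3(r_i+r_j)$. Then $b_j-b_i\le9r_i$. All intermediate radii are thus at least $r_i/10$, so $j-i\le180$. Sorting by type and by index modulo $181$ therefore gives $O(1)$ families, each of which satisfies the hypothesis of Lemma 4.

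*Constructing the lifts.* For each family, apply Lemma 3 with Proposition 3 or Proposition 4, and impose (9) with separate auxiliary variables. Add $b\ge b_0$ and $a\ge F(\infty)$, and call the projected set $\mathcal E$.

In the linear case, the size is $O(M+L\log L)=O(\Lambda)$. In the conic case, it is
$$O\big(M+\sqrt{ML}+M\log L\big)=O(\sqrt\Lambda).$$
On $[b_0,b_M]$, Lemma 4 bounds the error by $O(L^22^{-L})/q_0$. Beyond $b_M$, (4) and (5) bound it by $4e^{-L}/q_0$. Our choice of $L$ gives
$$\{b\ge b_0,\ a\ge F(b)\}\subseteq\mathcal E\subseteq\{b\ge b_0,\ a\ge F(b)-\gamma/q_0\}.$$

We recover the other half of the boundary with a reflection, in the spirit of [6], [15]:
$$\tilde{\mathcal Y}:=\{(a,b):\exists(a',b')\in\mathcal E,\ \ a'\le a,\ \ a'\le b,\ \ a'+b'\le a+b\}.$$
Taking $a'=\min\{a,b\}$ and $b'=\max\{a,b\}$ shows that $\mathcal Y_\delta\subseteq\tilde{\mathcal Y}$. Conversely, each point of $\tilde{\mathcal Y}$ dominates a convex combination of $(a',b')$ and $(b',a')$. Since $\mathcal Y_\delta$ is convex, symmetric and upward closed, $\tilde{\mathcal Y}+(\gamma/q_0)\mathbf 1\subseteq\mathcal Y_\delta$. This translate is the required $\gamma$-approximation.

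*Constructing the polygon.* Use the short arcs. On $[b_j,b_{j+1}]$, which has length $c_1/(2q(b_j))$, we have $F''\le Cq(b_j)e^{-c_1j/4}$. Dividing this interval into $\lceil Ce^{-c_1j/8}\gamma^{-1/2}\rceil$ equal parts makes every chord error at most $\gamma/q_0$. Add the ray $\{a=F(b_M),\ b\ge b_M\}$ and reflect in the diagonal. The resulting inscribed polygon is a $\gamma$-approximation with $O(\gamma^{-1/2}+L)=O(\gamma^{-1/2})$ edges.

*Lower bounds.* We count faces, as in [6]. At $b_0$ we have $\theta=1$ and $q=q_0$. By (5) and (6), there is an absolute $c_3\in(0,1)$ such that $F''\ge q_0/8$ on $[b_0,b_0+2c_3/q_0]$.

Consider a polyhedral $\gamma$-approximation with $K$ edges, and suppose that $\gamma\le c_3$. On the right half of that interval, its lower boundary $\hat F$ satisfies
$$F(b)\le\hat F(b)\le F(b-\gamma/q_0)+\gamma/q_0\le F(b)+2\gamma/q_0 .$$
The function $\hat F$ is affine on a subinterval of length $c_3/(Kq_0)$. At the midpoint of this subinterval, $\hat F-F\ge c_3^2/(64K^2q_0)$. Hence $\gamma\ge c_3^2/(128K^2)$, which also holds trivially if $\gamma>c_3$. A linear lift of size $N$ has at most $2^N$ faces, so $K\le2^N$. Both lower bounds follow.

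*The nominal case.* On the boundary of $\mathcal Y_0$, one coordinate lies in $(0,q_0]$. Consequently, for $\tau>0$,
$$\mathcal Y_0+\tau\mathbf 1\subseteq\mathcal Y_\delta\subseteq\mathcal Y_0\qquad\text{whenever}\quad0<\delta\le\int_0^\tau(\tau-t)\phi(q_0+t)\,dt .$$
With $\tau=\gamma/(2q_0)$, a $\gamma/2$-approximation of $\mathcal Y_\delta$ is a $\gamma$-approximation of $\mathcal Y_0$. With $\tau=\gamma/q_0$, translating a $\gamma$-approximation of $\mathcal Y_0$ by $\tau\mathbf 1$ gives a $2\gamma$-approximation of $\mathcal Y_\delta$. Our constants do not depend on $\delta$, so all the bounds carry over. ∎

### C. Guarantee in the Wasserstein radius

The accuracy of the polygons in [2] is measured by the largest value of $g/\delta$ on their boundary. We now express Theorem 1 in terms of the radius as well.

**Theorem 2.** *Let $\delta,\eta>0$, and define $\Lambda$ from $\gamma:=\min\{1/16,\ q_0\eta\delta/\epsilon\}$. There is a set $\hat{\mathcal Z}$ with*
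$$\mathcal Z\big((1+\eta)\delta\big)\subseteq\hat{\mathcal Z}\subseteq\mathcal Z(\delta) \tag{10}$$
*that is described by one norm constraint $\|\Sigma^{1/2}x\|_2\le s_0$, linear equations, and either $O(\Lambda)$ linear inequalities or $O(\sqrt\Lambda)$ three-dimensional cones.*

*Conversely, every description of the first kind that satisfies (10) has at least $\frac12\log_2(1/\eta)-C_{\epsilon,\delta}$ linear inequalities, where $C_{\epsilon,\delta}$ depends only on $\epsilon$ and $\delta$.*

*Proof.* First, the definition of $g$ gives $g(y+\tau\mathbf 1)\le g(y)+\epsilon\tau$ for $\tau\ge0$. So each $\gamma$-approximation $\hat{\mathcal Y}$ contains $\mathcal Y_{(1+\eta)\delta}$. Write its lift as $Ay+Bv+d\in\mathcal K$, where the cone $\mathcal K$ includes zero factors for the equations. Define $\hat{\mathcal Z}$ by
$$\|\Sigma^{1/2}x\|_2\le s_0,\qquad y\le(u-x^\top\mu,\ x^\top\mu-\ell),\qquad Ay+Bv+s_0d\in\mathcal K .$$
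For the first inclusion in (10), take $s_0=\|\Sigma^{1/2}x\|_2$ and use (1). If $x=0$, take $y=0$ and $v=0$.

For the second inclusion, the case $s_0>0$ follows from (1), because $\mathcal Y_\delta\subseteq\mathbb R^2_+$ is upward closed. If $s_0=0$, then $x=0$ and $y$ is a recession direction of $\hat{\mathcal Y}$. Hence $y\ge0$, and $\ell\le0\le u$.

Second, on $\mathcal Y_\delta$ we have $T\ge\delta/\epsilon$ and $\min\{p,q\}\le q_0$. Therefore
$$g_a+g_b\ge d_0:=\int_0^{\delta/\epsilon}\phi(q_0+t)\,dt ,$$
and so $\mathcal Y_\delta+(\eta\delta/d_0)\mathbf 1\subseteq\mathcal Y_{(1+\eta)\delta}$. Fixing $x$ with $\|\Sigma^{1/2}x\|_2=1$ turns a description with $N$ linear inequalities into a linear lift of size $N+1$. By (1) and (10), the lifted set is a $(q_0\eta\delta/d_0)$-approximation of $\mathcal Y_\delta$. The lower bound proved in Theorem 1 applies. ∎

**Remark 1.** Some error is unavoidable. By (4) and (5), $F(b)-F(\infty)$ is positive and decays faster than every power of $b$. Hence $\mathcal Y_\delta$ is not semialgebraic and has no exact conic lift.

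**Remark 2.** Section III uses no property of the Gaussian distribution. A real-analytic function with positive second derivative on a compact interval is covered by finitely many affine images of model arcs. The same construction then gives linear lifts of size $O(\Lambda)$ and conic lifts of size $O(\sqrt{\log(1/\gamma)})$, with constants depending on the function. So the conic rate of [7] does not require a functional equation.

**Remark 3.** The linear bounds in Theorem 1 differ by a factor $\log\log(1/\gamma)$, and we do not know whether the conic bound is optimal. As usual for lifts, size counts inequalities and cones, and allows real coefficients. Our absolute constants are large. We have run no numerical experiments and make no claim about solver times at moderate accuracy.
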